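# Non-Martingale Bandits with Switching Costs: No Constant-Factor Approximation under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite-horizon bandit problem, each arm is a known Markov chain with rewards, and a policy may make $B$ pulls. Constant-factor approximations are known in two directions. Guha and Munagala allow a metric cost for switching between arms, provided the rewards form martingales. Gupta, Krishnaswamy, Molinaro and Ravi drop the martingale condition, provided switching is free. Can one have both?

We show that one cannot, assuming the randomized Exponential Time Hypothesis (ETH). Suppose that switching has its own budget, and that all switching costs lie between $1$ and $D$. For every constant $D\ge1000$, no polynomial-time algorithm achieves ratio $D/1000$. This holds even if $B$ is written in unary, the arms are trees, and all rewards are $0$ or $1$. The bound is tight up to a constant factor: an extension of the time-indexed LP of Gupta et al. gives ratio $40D$. For unrestricted metrics and input size $N$, the same hypothesis gives a lower bound of $\Omega(\log\log N/(\log\log\log N)^3)$, while ratio $O(\log B)$ is achievable.

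## 1 Introduction

The first approximation algorithms for budgeted learning assumed that the rewards of each arm form a martingale. Under this assumption, a policy loses only a constant factor by never returning to an arm it has left. This makes movement between arms easy to handle. Guha and Munagala [GM09, GM13] placed the arms in a metric space, put a budget on the distance traveled, and obtained a constant ratio by solving an orienteering problem.

Gupta, Krishnaswamy, Molinaro and Ravi [GKMR11] removed the martingale assumption in the absence of travel costs. They showed that good policies must then leave arms and return to them, and they used a time-indexed LP to plan the returns. They listed switching costs among the settings understood only for martingales, and expressed the hope that their methods would reach more general bandit problems.

We study how far their constant-factor guarantee survives once a return has a price. It survives when all switches cost about the same. Beyond that, under randomized ETH, the loss grows linearly with the spread of the costs. In the worst case, an algorithm that uses the geometry does only a constant factor better than one that just counts switches.

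### 1.1 Results

An algorithm has *ratio* $\rho$ if it runs in polynomial time, possibly with randomness, and earns at least a $1/\rho$ fraction of the optimal expected reward. Throughout, $B$ is in unary and $N$ is the input size. Table 1 lists the bounds. Our main result is the pair of lower bounds in the last column.

| Rewards | Switching costs | Ratio achieved | Ratio ruled out |
|---|---|---|---|
| Martingale (Bayesian) | any metric | $4+\epsilon$ [GM13] | |
| Arbitrary | none | $48$ [GKMR11], $27/4$ [Ma18] | |
| Arbitrary | metric, in $[1,D]$ | $40D$ (Theorem 2.3) | $D/1000$, for constant $D\ge1000$ (Theorem 3.8) |
| Arbitrary | any metric | $O(\log B)$ (Theorem B.1) | $c\,\frac{\log\log N}{(\log\log\log N)^3}$, for some $c>0$ (Theorem 3.8) |

*Table 1: Known and new bounds. The lower bounds assume randomized ETH.*

To our knowledge, the strongest inapproximability previously published for this problem is the APX-hardness inherited from orienteering [BCK+07, GM13], which already holds for martingale rewards.

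### 1.2 Why Returning Is Hard, and Our Techniques

The examples in [GKMR11, Appendix A] show how to give an arm a deadline: with small probability, the arm enters a chain so long that it can be finished only if little time was spent elsewhere. We use this device to divide the horizon into $\Theta(\log B)$ *rounds*. The first pull of an arm reveals the one round in which that arm is useful. A good policy therefore scouts a set of arms, and later returns to them in the order of their rounds. It can afford the second trip only if arms useful in nearby rounds are close together.

Choosing the arms to scout is thus a labeling problem, in which one picks points from lists so that prescribed groups of points are close. Two obstacles stand between this observation and a hardness proof.

**There are few rounds.** With a unary horizon, the labeling problem can have only $O(\log N)$ constraints. We compress a formula into a game with very few questions and long answers. We then convert inconsistency into distance by adapting the multi-prover construction of Chuzhoy and Naor [CN07]. Their construction uses a coordinate for each pair of provers. Ours starts from a *free* game, in which any two questions can be compared, and needs only $O(g\log g)$ coordinates for a gap of order $g$.

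**A policy is not a labeling.** It may scout many points from one list, and choose each point after seeing the rounds of the earlier ones. The lists are too long for a union bound over their points. We instead take a union bound over balls centered at the arms that the policy actually opens.

### 1.3 Roadmap

Section 2 defines the problem and gives the $40D$-approximation. Section 3 proves the lower bounds in three phases. The proof for the first phase is in Appendix A, and the $O(\log B)$-approximation is in Appendix B.

### 1.4 Related Work

Ma [Ma18] improved and simplified the rounding of [GKMR11], and Guha [Guh26] showed that the analysis of Ma's algorithm is tight.

The closest routing model is the correlated knapsack orienteering problem of Alemán Espinosa and Swamy [AES24]. It also has separate budgets for travel and processing, but an abandoned job cannot be resumed. In our notation, they obtain ratio $O(\log B)$ in polynomial time and $O(\log\log B)$ in quasi-polynomial time. They also prove an adaptivity gap of $\Omega(\sqrt{\log\log B})$, which limits non-adaptive policies but not algorithms in general. Stochastic orienteering with a single budget is studied in [GKNR15, BN15].

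Our first phase is a variant of the hardness theorem of Dinur and Manurangsi [DM18] for dense constraint satisfaction. We include a proof with the parameters we need. Our analysis of scouting uses martingale concentration in the manner of adversarially robust sampling [BY20].

## 2 Bandits with Bounded Switching Costs

### 2.1 Problem Definitions and Notation

The arms are independent Markov chains on disjoint state sets, each with a starting state called its root. Pulling an arm in state $u$ earns $r_u\ge0$ and moves the arm to state $v$ with probability $p_{u,v}$. The policy observes this transition. An arm that has *ended* stays in an absorbing state of reward zero.

The arms and a depot are distinct points of a metric space. The policy starts at the depot and must be at an arm to pull it. In every run, it may make at most $B$ pulls and travel distance at most $L$. We write $\mathsf{Opt}$ for the largest expected reward of an adaptive policy. Logarithms are binary unless written $\ln$.

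In this section, all distances between distinct points lie in $[1,D]$. Delete the arms farther than $L$ from the depot. A *session* is a maximal sequence of consecutive pulls of one arm. Every feasible run has at most $L$ sessions. Conversely, every run with at most
$$K=\max(1,\lfloor L/D\rfloor)$$
sessions respects the travel budget. Note that $L\le2DK$.

### 2.2 LP Relaxation

We add one bit to each state of the time-indexed LP of [GKMR11]. The variable $y_{u,t,b}$ is the probability that an arm is in state $u$ at time $t$, and that it was ($b=1$) or was not ($b=0$) pulled at time $t-1$. The variable $z_{u,t,b}$ is the probability that, in addition, it is pulled at time $t$. Set $y_{u,1,b}=1$ if $u$ is a root and $b=0$, and $y_{u,1,b}=0$ otherwise.

$$
\begin{aligned}
\max\quad&\textstyle\sum_{u,t,b}r_u\,z_{u,t,b}\\
&0\le z_{u,t,b}\le y_{u,t,b}&&\forall u,\ b,\ t\le B\\
&\textstyle y_{v,t+1,1}=\sum_{u,b}z_{u,t,b}\,p_{u,v}&&\forall v,\ t<B\\
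&\textstyle y_{u,t+1,0}=\sum_b(y_{u,t,b}-z_{u,t,b})&&\forall u,\ t<B\\
&\textstyle\sum_{u,b}z_{u,t,b}\le1&&\forall t\le B&&(1)\\
&\textstyle\sum_{u,t}z_{u,t,0}\le L&&&&(2)
\end{aligned}
$$

**Lemma 2.1.** *The optimal value $\mathsf{LPOpt}$ is at least $\mathsf{Opt}$.*

**Proof.** Use the probabilities of an optimal policy. The equalities describe how each arm evolves. Constraint (1) holds because only one arm is pulled at a time. The left side of (2) is the expected number of sessions. ∎

### 2.3 The Rounding Algorithm

The rounding follows the gap-filling method of [GKMR11], applied directly to the LP solution as in [Ma18].

An optimal LP solution defines a *virtual run* of each arm: in situation $(u,t,b)$, pull with probability $z_{u,t,b}/y_{u,t,b}$. These runs are independent and have the LP's marginals. Let $\tau(1)<\tau(2)<\cdots$ be the virtual times of an arm's pulls. The value $\tau(s+1)$, if it exists, can be sampled as soon as pull $s$ has been made.

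For $s\ge2$, *glue* pull $s$ to pull $s-1$ if $\tau(s)=\tau(s-1)+1$ or $\tau(s)<2s$. A maximal glued sequence is a *segment*, and its first pull is its *head*.

**Algorithm.**

1. Keep each arm independently with probability $\alpha=1/(20D)$.
2. Among the kept arms, choose the one whose next head has the least virtual time, and play that whole segment. Repeat.
3. Stop just before exceeding $B$ pulls or $K$ sessions.

**Lemma 2.2.** *Condition on an arm being kept and on its virtual run. Each pull of that run is executed with probability at least $1/2$.*

**Proof.** Let the algorithm run without Step 3. Consider pull $s$ of the given arm. Suppose its head is pull $s_0$, with virtual time $t$. Either $s_0=1$ or $t\ge2s_0$.

For any other arm $j$, let $F_j$ count its pulls in segments whose heads have virtual time at most $t$. If pull $s'$ of arm $j$ is among these, induction along its segment gives $\tau(s')\le t+2s'$. So the first $\min(F_j,t)$ pulls of $j$ occur by virtual time $3t$. By (1),
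$$\textstyle\sum_j\mathbb E[\min(F_j,t)]\le3t.$$

Let $F$ be the sum of $F_j$ over the other kept arms. Markov's inequality gives $\Pr[F\ge t/2]\le6\alpha$. If $F<t/2$, then $F\le t-s_0$. In that case pull $s$ happens by real time $s+F\le t+(s-s_0)\le B$.

Now let $Y$ count all segments of the other kept arms. Each head starts a virtual session, so $\mathbb E[Y]\le\alpha L$ by (2). Any two real sessions of the given arm are separated by a segment of another arm. Hence there are at most $2Y+1$ real sessions. This exceeds $K$ only if $Y\ge K/2$, which has probability at most $2\alpha L/K\le4\alpha D$.

The total failure probability is at most $6\alpha+4\alpha D\le1/2$. ∎

Summing over all pulls gives the guarantee.

**Theorem 2.3.** *If all distances between distinct points lie in $[1,D]$, the algorithm earns at least $\mathsf{LPOpt}/(40D)$ in expectation.*

## 3 The Lower Bound

Randomized ETH asserts that, for some $\epsilon>0$, no bounded-error algorithm decides 3SAT on $n$ variables in time $O(2^{\epsilon n})$. We use three published results.

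- **Sparsification [IPZ01].** Under randomized ETH, 3SAT with $n$ variables and $O(n)$ clauses has no bounded-error algorithm running in time $2^{o(n)}$.
- **Short PCPs [Din07].** There are constants $C,\gamma>0$ and a polynomial-time map from such formulas to 3CNF formulas with at most $n(\log n)^C$ clauses, with the following properties. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, the output is *$\gamma$-far*: every assignment violates at least a $\gamma$ fraction of its clauses.
- **Parallel repetition [Rao11].** If a projection game has value at most $1-\epsilon$, its $\ell$-fold repetition has value at most $2^{-\Omega(\epsilon^2\ell)}$, with an absolute implied constant.

### 3.1 Phase I: A Game with Few Questions

A *free game* consists of a set $U$ of questions, disjoint answer sets $A_u$ for $u\in U$, and a symmetric compatibility relation on answers. A *strategy* assigns an answer in $A_u$ to some or all of the questions $u$.

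The game is *satisfiable* if some strategy answers every question and any two of its answers, equal or not, are compatible. The game is *$\eta$-sound* if, for all strategies $f,f'$ and independent uniform $u,v\in U$,
$$\Pr[f(u)\text{ and }f'(v)\text{ are defined and compatible}]\le\eta.$$

**Lemma 3.1.** *There is $c_1=c_1(\gamma)>0$ such that the following holds. Let $\varphi$ be a 3CNF formula with $M$ clauses, let $p\ge2$ be a power of two with $p^6\le M$, and let $\ell\ge1$. In time $\mathrm{poly}(M,p^\ell,2^{\ell M/p})$, one can construct a free game with $p^{2\ell}$ questions and at most $2^{6\ell M/p}$ answers per question, such that:*

1. *if $\varphi$ is satisfiable, so is the game;*
2. *if $\varphi$ is $\gamma$-far, the game is $(2^{-c_1\ell}+4\ell/p)$-sound.*

The proof is in Appendix A.

### 3.2 Phase II: Turning Inconsistency into Distance

Fix an integer $g\ge2$, which will determine the gap, and set
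$$h=\lceil8\log g\rceil+2,\qquad k=2(6g+1)h,\qquad\eta=\frac1{2h^2g^8}.$$

For $w\in U^k$ and $H\in[k]^h$, let $w\setminus H$ be the string $w$ with the coordinates listed in $H$ replaced by a blank $*$. We also use $H$ for the set of its entries.

A *test* is a tuple
$$T=(w,H_1,\dots,H_g)\in U^k\times([k]^h)^g,$$
and $\mathcal T$ is the set of all tests. The test $T$ contains the $g$ *queries* $T_i=(i,\,w\setminus H_i)$. Because of its first entry, a query has the same position in every test that contains it.

A *label* of a query is a string of length $k$ obtained by keeping the blanks and replacing each question by one of its answers. All answers in a label must be pairwise compatible. For labels $x,x'$ of any queries, define
$$\delta(x,x')=\frac{|\{a\in[k]:x_a\ne x'_a\}|}{2h}.$$
This scaled Hamming distance is at most $6g+1$. A *labeling* assigns labels to some or all of the queries.

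**Lemma 3.2.**

1. *If the game is satisfiable, some labeling $F$ of all queries has $\delta(F(T_i),F(T_j))\le1$ for all $T,i,j$.*
2. *If the game is $\eta$-sound, then for every labeling $F$ and all $i\ne j$,*
$$\Pr_{T\in\mathcal T}\big[F(T_i),F(T_j)\text{ are defined and }\delta(F(T_i),F(T_j))\le3g\big]\le g^{-4}.$$

**Proof.** For the first part, answer every question according to a satisfying strategy. The labels of $T_i$ and $T_j$ then differ only within $H_i\cup H_j$.

For the second part, call the probability in question $\epsilon$. Fix $w$ and $H_j$, and write
$$\sigma=F(j,w\setminus H_j),\qquad x^H=F(i,w\setminus H).$$
Call $H$ *near* if both labels are defined and $\delta(x^H,\sigma)\le3g$. Let $\mu$ be the fraction of near tuples, so that $\epsilon=\mathbb E_{w,H_j}[\mu]$. For a near $H$, put
$$W(H)=H_j\cup\{a:x^H_a\ne\sigma_a\}.$$
Then $|W(H)|\le h+6gh=k/2$. Outside $W(H)$, the labels $x^H$ and $\sigma$ have the same non-blank entries. In particular, $H\subseteq W(H)$.

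Draw $H,H'$ independently and uniformly. The probability that $H$ is near and $H'\subseteq W(H)$ is at most $2^{-h}$. The same holds with their roles exchanged.

Suppose both are near and neither containment holds. Choose $b\in H'\setminus W(H)$ and $a\in H\setminus W(H')$. Then $x^H_b=\sigma_b$ and $x^{H'}_a=\sigma_a$. Since $\sigma$ is a label, the following event occurs:

$(\star)$ For some $a\in H\setminus H'$ and $b\in H'\setminus H$, the answers $x^H_b$ and $x^{H'}_a$ are defined and compatible.

We bound the probability of $(\star)$ over the choice of $w$. Fix $H,H',a,b$ and all entries of $w$ except $w_a$ and $w_b$. Now $x^H_b$ answers $w_b$ without depending on $w_a$. Likewise, $x^{H'}_a$ answers $w_a$ without depending on $w_b$. These are two strategies for the free game, so they succeed with probability at most $\eta$. A union bound over $a,b$ gives $\Pr[(\star)]\le h^2\eta$. Therefore
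$$\epsilon^2\le\mathbb E[\mu^2]\le2^{1-h}+h^2\eta\le g^{-8}.\qquad∎$$

### 3.3 Phase III: Building the Arms

**Rounds.** Put $R=16g^3|\mathcal T|$, and make a list containing each test $R$ times. Each entry of the list is a *block* of $g$ consecutive *rounds*. In a block of test $T$, the query $T_i$ *owns* the $i$th round. Number the rounds $1,\dots,m$ in order, where $m=gR|\mathcal T|$.

If query $q$ lies in $t_q$ tests, it owns $\Delta_q=Rt_q$ rounds, all in different blocks. Thus $\sum_q\Delta_q=m$. Set
$$a_r=2m\cdot3^r\quad(1\le r\le m),\qquad B=2a_m,\qquad L=11m.$$

**Arms.** For every query $q$ and every label of $q$, create $\Delta_q$ arms with that query and label. Each behaves as follows.

1. Its first pull *opens* it, and reveals a round $r$ drawn uniformly from those owned by $q$.
2. It then follows a deterministic chain. Its $a_r$th pull, counting the first, is its *trial*. The trial succeeds with probability $1/m$. If it fails, the arm ends.
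3. After a success, it follows another deterministic chain. Its $(B-a_r/2)$th pull earns reward $1$, and the arm ends.

All other pulls earn nothing. Each transition graph is a tree with absorbing leaves and $O(mB)$ states. A reward takes more than $B/2$ pulls, so every run earns $0$ or $1$.

**Distances.** Distinct arms with labels $x,x'$ are at distance $1+\delta(x,x')$. The depot is at distance $6g+2$ from every arm. This is a metric whose nonzero distances lie in $[1,6g+2]\subseteq[1,7g]$.

Call a trial for round $r$ *timely* if at most $a_r/2$ pulls of other arms precede it. Only a successful timely trial can lead to a reward. After such a trial, staying at the arm collects the reward.

**Lemma 3.3.** *If the game is satisfiable, then $\mathsf{Opt}>1/3$.*

**Proof.** Take the labeling $F$ of Lemma 3.2(1). For each query $q$ in turn, open all $\Delta_q$ of its arms with label $F(q)$. This takes $m$ pulls. There are at most $m/R$ queries, so the distance traveled is at most $m+7gm/R\le2m$.

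Next, go through the rounds in order. If some opened arm drew the current round, return to one such arm and play it through its trial. At the first success, finish that arm.

The first move in each block costs at most $7g$, and the other moves cost at most $2$. So the second trip has length at most $7m+2m$, and the total travel is at most $L$. Every trial is timely, because
$$m+\sum_{r'<r}a_{r'}=m(3^r-2)\le a_r/2.$$

Each round is drawn by some opened arm with probability at least $1-1/e$. If $S$ distinct rounds are drawn, the policy succeeds with probability $1-(1-1/m)^S$. By concavity, this is at least $(1-1/e)S/m$. The expected reward is therefore at least $(1-1/e)^2>1/3$. ∎

**Lemma 3.4.** *If the game is $\eta$-sound, then $\mathsf{Opt}\le36/g$.*

**Proof.** Fix any policy, and let $V$ be its number of timely trials. Whether a trial is timely is settled before its outcome is drawn. So the expected reward is at most $\mathbb E[V]/m$.

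At most $L$ arms are opened in any run. Call an opened arm of query $q$ *counted* if it is among the first $g\Delta_q$ opened arms of $q$. A *collision* is a pair of counted arms that draw different rounds of the same block and whose labels satisfy $\delta\le g$. Let $J$ be the number of collisions.

**Claim 3.5.** *In every run, $V\le(m+2L)/g+J$.*

*Proof.* A timely trial for round $r$ occurs at a time in $[a_r,3a_r/2]$. These intervals are disjoint and increasing, so timely trials occur in the order of their rounds. There is at most one per round, since a second would be preceded by $a_r$ pulls of another arm.

An uncounted opened arm belongs to a query $q$ with more than $g\Delta_q$ opened arms. Such queries own at most $L/g$ rounds in total. Hence uncounted arms account for at most $L/g$ timely trials.

List the remaining timely trials in order. At most $m/g$ of them are the first listed trial of their block. Each of the others has its predecessor in the same block. Either the two arms form a collision, or the policy travels more than $g$ between the two trials. The latter happens at most $L/g$ times. ∎

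The next claim says that a policy cannot steer many arms with similar labels into the blocks of one test. Let $T$ be a test, $q=T_i$ one of its queries, and $x$ a label of any query. At the end of the run, define:

- $X(T,i,x)$, the number of counted arms of $q$ that drew a round in a block of $T$ and whose labels are within $\delta$-distance $g$ of $x$;
- $Y(q,x)$, the number of counted arms of $q$ whose labels are within $\delta$-distance $3g$ of $x$.

**Claim 3.6.** *There is a random variable $Z\ge0$ with $\mathbb E[Z]\le R/g^2$ such that, simultaneously for all $T,i,x$,*
$$X(T,i,x)\le Z+\frac{2\,Y(T_i,x)}{t_{T_i}}.$$

*Proof.* Fix $T$, $i$ and $s\le g\Delta_q$, where $q=T_i$. Let $\alpha_s$ be the $s$th opened arm of $q$. Let $Y_s$ be the number of counted arms of $q$ that are opened no earlier than $\alpha_s$ and whose labels are within $2g$ of its label. Let $X_s$ be the number of these that draw a round in a block of $T$. If $\alpha_s$ does not exist, both numbers are zero.

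When an arm is about to be opened, it is already determined whether it contributes to $Y_s$. If it does, it contributes to $X_s$ with conditional probability $1/t_q$. Since
$$\left(1+\frac{e-1}{t_q}\right)e^{-2/t_q}\le1,$$
the running value of $\exp(X_s-2Y_s/t_q)$ is a supermartingale. Its final expectation is at most $1$.

Let $Z$ be the maximum of $0$ and the values $X_s-2Y_s/t_q$ over all triples $(T,i,s)$. There are at most $g|\mathcal T|\cdot gm\le m^2$ triples. Jensen's inequality and $m=16g^4|\mathcal T|^2$ give
$$\mathbb E[Z]\le\ln(1+m^2)\le6+8\ln g+4\ln|\mathcal T|\le16g|\mathcal T|=R/g^2.$$

Finally, suppose $X(T,i,x)>0$. Let $\alpha_s$ be the first counted arm of $q$ whose label is within $g$ of $x$. The triangle inequality gives $X(T,i,x)\le X_s$ and $Y_s\le Y(q,x)$, which proves the claim. ∎

**Claim 3.7.** $\mathbb E[J]\le(L+2m)/g$.

*Proof.* Charge each collision to the arm opened later. Suppose a counted arm $\beta$, with query $q_\beta$ and label $x_\beta$, is about to be opened. It lands in each block where $q_\beta$ owns a round with probability $1/\Delta_{q_\beta}$. Its conditional expected charge is therefore
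$$\frac1{\Delta_{q_\beta}}\sum_{T\ni q_\beta}\ \sum_{i:\,T_i\ne q_\beta}X^-(T,i,x_\beta),$$
where $X^-$ is the count just before $\beta$ is opened. Since $X^-\le X$, Claim 3.6 gives
$$\mathbb E[J]\le\mathbb E\left[\sum_{\beta\text{ counted}}\frac1{\Delta_{q_\beta}}\sum_{T\ni q_\beta}\ \sum_{i:\,T_i\ne q_\beta}\left(Z+\frac{2R\,Y(T_i,x_\beta)}{\Delta_{T_i}}\right)\right].$$

The terms involving $Z$ sum to at most $LgZ/R$, whose expectation is at most $L/g$. The other terms sum to
$$2R\sum_{i\ne j}\sum_{T\in\mathcal T}\frac{P(T,i,j)}{\Delta_{T_i}\Delta_{T_j}},\tag{3}$$
where $P(T,i,j)$ is the number of pairs of counted arms, one of $T_i$ and one of $T_j$, whose labels are within $3g$.

We bound (3) for each fixed run by forming a random labeling. Independently for each query $q$, select at most one of its counted arms, each with probability $1/(g\Delta_q)$, and use its label. The queries $T_i$ and $T_j$ then receive labels within $3g$ with probability
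$$\frac{P(T,i,j)}{g^2\Delta_{T_i}\Delta_{T_j}}.$$
Lemma 3.2(2) applies to every outcome of this selection. So each inner sum in (3) is at most $g^2\cdot g^{-4}|\mathcal T|$. Hence (3) is at most $2R|\mathcal T|=2m/g$. ∎

Claims 3.5 and 3.7 give
$$\mathbb E[V]\le\frac{3(m+L)}g=\frac{36m}g,\tag{4}$$
which completes the proof of Lemma 3.4. ∎

### 3.4 Combining the Phases

**Theorem 3.8.** *Assume randomized ETH. The following hold even when $B$ is in unary, the arms are trees, and all rewards are $0$ or $1$.*

1. *For every constant $D\ge1000$, no algorithm has ratio $D/1000$ on metrics whose nonzero distances lie in $[1,D]$.*
2. *For some constant $c>0$, no algorithm has ratio $c\log\log N/(\log\log\log N)^3$ on all instances of sufficiently large size $N$.*

**Proof.** Take a 3CNF formula with $n$ variables and $O(n)$ clauses, where $n$ is large. Apply the short PCP. After duplicating the formula if needed, we have $n\le M\le n(\log n)^C$ clauses. Let $g$ be any integer with
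$$2\le g\le\frac{c_0\log n}{(\log\log n)^3},$$
where $c_0>0$ is a small constant.

Apply Lemma 3.1 with $\ell=\lceil c_1^{-1}\log(2/\eta)\rceil=O(\log g)$, and with $p$ the least power of two above $(\log n)^{C+20}$. Then $p^6\le M$ and $4\ell/p\le\eta/2$. So an unsatisfiable formula gives an $\eta$-sound game. Now apply Phases II and III.

We next bound the size of the instance. Since $k=O(g\log g)$,
$$\log|\mathcal T|=2k\ell\log p+gh\log k=O\big(g(\log\log n)^3\big).$$
For small enough $c_0$, this gives $m\le\sqrt n$, and hence $B=2^{O(\sqrt n)}$. Each query has at most $2^{6k\ell M/p}=2^{O(n/\log n)}$ labels. The instance therefore has size $N=2^{o(n)}$ and is built in time $2^{o(n)}$.

Suppose an algorithm has ratio at most $g/140$ on these instances. If the formula is satisfiable, its expected reward exceeds $46/g$, by Lemma 3.3. Otherwise it is at most $36/g$, by Lemma 3.4. Every run earns $0$ or $1$, so $O(g^2)$ simulations distinguish the two cases with bounded error. This takes time $2^{o(n)}$, a contradiction.

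For part 1, take $g=\lfloor(D-2)/6\rfloor$. Then $6g+2\le D\le7g$, so the metric is admissible and $D/1000\le g/140$.

For part 2, take the largest permitted $g$. Since $N\le2^n$, the stated ratio is at most $g/140$ when $c=c_0/300$. ∎

## 4 Concluding Remarks

Under randomized ETH, the best ratio for switching costs in $[1,D]$, with $D$ constant, is $\Theta(D)$. So the constant-factor theorems of [GM09] and [GKMR11] have no common generalization to arbitrary arms and metrics.

Extra travel does not change this. The inequality in (4) holds for any travel budget, so allowing the algorithm distance $\kappa L$, for $\kappa\ge1$, shrinks the gap by at most a factor of $\kappa$.

Our lower bounds rely on switching costs, and do not determine the best constant when switching is free. For unrestricted metrics, a gap remains between our nearly doubly logarithmic lower bound and the $O(\log B)$ upper bound. We also do not know whether $\mathrm P\ne\mathrm{NP}$ alone excludes a constant ratio when $B$ is in unary.

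## A Details of Phase I

**Proof of Lemma 3.1.** By repeating literals, assume every clause has exactly three literal occurrences. Choose a uniform occurrence, with clause $c$ and variable $y$. Then choose a uniform occurrence of $y$, with clause $c'$. Each of $c,c'$ is a uniform clause. Given $y$, they are independent and identically distributed.

**Grouping the clauses.** Let $\psi$ assign a value $\psi(i,c)\in[p]$ to each $i\in[p]$ and each clause $c$. For $u=(i,a)\in[p]^2$, let $S_u=\{c:\psi(i,c)=a\}$. For independent uniform $i,i'\in[p]$, let $\nu$ be the distribution of
$$(u,u')=\big((i,\psi(i,c)),\ (i',\psi(i',c'))\big).$$
We want $\psi$ to have two properties:

- (a) every $S_u$ has at most $2M/p$ clauses;
- (b) $\nu$ is within total variation distance $4/p$ of uniform.

Draw the values of $\psi$ uniformly and four-wise independently. By Chebyshev's inequality and a union bound, (a) fails with probability at most $p^3/M\le1/8$.

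For (b), fix $i\ne i'$ and $a,a'$. As a function of $\psi$, the quantity
$$\Pr_{c,c'}[\psi(i,c)=a,\ \psi(i',c')=a']$$
has mean $p^{-2}$. Its variance is at most $2/M$, because two independent samples of $(c,c')$ give independent indicators unless they share their first clause or their second. The case $i=i'$ has probability $1/p$. So the expected distance of $\nu$ from uniform is at most
$$\frac1p+\frac{p^2}2\sqrt{\frac2M}\le\frac2p.$$
Thus (b) fails with probability at most $1/2$, and some $\psi$ has both properties. We find one by searching a four-wise independent sample space of size $\mathrm{poly}(M)$.

**The game.** Let $U=([p]^2)^\ell$. An answer to $(u_1,\dots,u_\ell)$ is an assignment to the variables of $S_{u_1}\cup\dots\cup S_{u_\ell}$ that satisfies all these clauses. Two answers are compatible if they agree on their common variables. Property (a) gives the bound on the number of answers. If $\varphi$ is satisfiable, restricting a satisfying assignment satisfies the game.

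If some $S_u$ is unsatisfiable, then so is $\varphi$. In that case we instead make all answer sets empty, which gives a $0$-sound game.

**Soundness.** Suppose $\varphi$ is $\gamma$-far and every $S_u$ is satisfiable. Consider the following projection game $G$. One player receives $u=(i,\psi(i,c))$ and returns a satisfying assignment of $S_u$. The other receives $y$ and returns a bit. They win if they agree on $y$.

The second player's strategy is an assignment, so it violates $c$ with probability at least $\gamma$. The players then disagree on at least one of the three occurrences in $c$. Hence $G$ has value at most $1-\gamma/3$. By [Rao11], its $\ell$-fold repetition has value at most $2^{-c_1\ell}$.

Let $f,f'$ be strategies that succeed in the free game with probability $\beta$. By (b), they succeed with probability at least $\beta-4\ell/p$ when the questions are drawn from $\nu^{\otimes\ell}$.

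They yield a strategy for the repeated game. The first player uses $f$. The second, given $y_1,\dots,y_\ell$, privately samples each $u'_r$ conditioned on $y_r$, and reads the bits from $f'(u'_1,\dots,u'_\ell)$. Undefined answers are replaced arbitrarily. The players win whenever $f$ and $f'$ succeed, so $\beta-4\ell/p\le2^{-c_1\ell}$. ∎

## B Arbitrary Metrics

We combine the Lagrangian reduction to orienteering of [GM09] with a division into scales, as in [GKNR15, AES24]. Rooted orienteering asks for a path from the depot, of length at most $L$, that visits points of maximum total prize. It has a $(2+\epsilon)$-approximation [CKP12], and ratio $3$ suffices here.

**Theorem B.1.** *For arbitrary arms and metrics, with $B$ in unary, there is an algorithm with ratio $48(1+\log B)$.*

**Proof.** Say that the $s$th pull of an arm has *class* $j$ if $2^j\le B-s+1<2^{j+1}$. For some $j$, an optimal policy earns an expected reward $O\ge\mathsf{Opt}/(1+\log B)$ from pulls of class $j$. Count only these rewards, and put $\sigma=2^j$.

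Let $n_i$ be the number of pulls of arm $i$ so far. A pull of class $j$ is preceded by fewer than $2\sigma$ pulls of other arms. We may therefore stop the optimal policy just before $\sum_i\min(n_i,\sigma)$ exceeds $3\sigma$, and lose no counted reward.

Choose $\lambda\in[O/(12\sigma),\,O/(6\sigma)]$. For each arm $i$, use dynamic programming to find a stopping rule with at most $B$ pulls that maximizes $v_i=R_i-\lambda C_i$. Here $R_i$ is the expected counted reward, and $C_i=\mathbb E[\min(n_i,\sigma)]$. Stopping at once is allowed, so $v_i\ge0$.

Once the stopped optimal policy first reaches arm $i$, it acts on that arm as a randomized stopping rule. Hence
$$\mathbb E\Big[\sum_{i\text{ pulled}}v_i\Big]\ge O-3\lambda\sigma\ge O/2.$$
In every run, the pulled arms lie on a path of length at most $L$. Orienteering with prizes $v_i$ thus finds a path $P$ with $\sum_{i\in P}R_i\ge O/6$. We also have $\sum_{i\in P}R_i\ge\lambda\sum_{i\in P}C_i$.

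Walk along $P$, running each arm's stopping rule independently with probability
$$\alpha=\min\Big(1,\ \frac{\sigma}{2\sum_{i\in P}C_i}\Big),$$
and stop when the pulls run out. By Markov's inequality, each arm is preceded by fewer than $\sigma$ pulls with probability at least $1/2$. In that case, all its pulls of class $j$ fit within the budget. The expected reward is therefore at least
$$\frac\alpha2\sum_{i\in P}R_i\ge\min\Big(\frac O{12},\frac{\lambda\sigma}4\Big)\ge\frac O{48}.$$

The algorithm does not know $j$ or $O$. If $\mathsf{Opt}>0$, then $O$ lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. So it tries every class $j$ and every power of two $\lambda$ in the corresponding range, and keeps the choice with the largest value of $\frac\alpha2\sum_{i\in P}R_i$. ∎
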